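# Stochastic Optimization with Noisy Inequality Constraints: The Number of Measurements Needed for Unbiased Penalty Gradients

Claude

*Autonomous unpublished manuscript*

We study penalty function methods for stochastic optimization when the inequality constraints can only be measured with noise. Suppose that the number $N$ of measurements in one iteration must satisfy $\Pr(N>m)\le t_m$. We prove that the derivative of some exterior penalty has an unbiased estimator with locally bounded variance if and only if $\sum_m m^{-3/2}\sqrt{\log(1/t_m)}<\infty$. Necessity holds for sequential sampling and known Gaussian noise. Sufficiency holds with one estimator for all noise laws of finite variance, and gives a convergent simultaneous perturbation algorithm for smooth convex problems with a unique solution. When noisy gradients are also available, the same condition decides whether smooth convex programs with a Slater point, a bounded feasible set and a unique solution can be recast as stochastic root finding in the original variable alone. We also determine, up to constants and a slight change of interval, the lightest tail of $N$, down to geometric, for every continuous function of a scalar mean.

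## 1 Introduction

This paper concerns the problem

$$\min_{\theta\in G}L(\theta),\qquad G=\{\theta\in\mathbb R^d:\ q_j(\theta)\le0,\ j=1,\dots,s\},\tag{1}$$

where the cost $L$ and the constraint functions $q_j$ are available only through expensive, noisy measurements. We write $g$ for the gradient of $L$ and $\theta^*$ for the solution.

For constraints given in closed form, Wang and Spall [1] studied the stochastic approximation (SA) algorithm

$$\theta_{n+1}=\theta_n-a_n\hat g_n-a_nr_n\nabla P(\theta_n).\tag{2}$$

Here $\hat g_n$ is the simultaneous perturbation (SP) gradient estimate of [2], $P$ is a penalty function, and $r_n\to\infty$. Since $\nabla P$ is nonlinear in the $q_j$, inserting noisy constraint values creates a bias. Their paper ends by asking for an unbiased estimate of $\nabla P$ that uses a reasonable number of measurements. We answer this question for every prescribed bound on the tail of that number.

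Several methods avoid the question by storing multipliers or by using batches that grow with the required accuracy. See [3, 4], and see [5] for recent gradient-free results. The question itself belongs to the theory of unbiased estimation of a function of a mean, where two regimes are known.

- Randomized multilevel methods [6, 7] handle finitely smooth functions, with sample sizes that have polynomial tails.
- Randomized Taylor series [8, 9] have geometric tails, but require analytic functions.

For coin tosses, Nacu and Peres [10] proved that geometric tails correspond exactly to analytic functions. Holtz, Nazarov and Peres [11] related polynomial tails to Hölder smoothness. An exterior penalty vanishes on the feasible side of a constraint and cannot be analytic, so our question leads to the range between these regimes.

Our main result (Theorem 3.4) is that an exterior penalty with an unbiased derivative estimate of locally bounded variance exists under the restriction $\Pr(N>m)\le t_m$ if and only if

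$$S(t)\triangleq\sum_{m\ge1}\frac{\sqrt{\log(1/t_m)}}{m^{3/2}}<\infty.\tag{3}$$

No regularity of $t_m$ is assumed beyond monotonicity. For example, the tail $\exp(-m/\log^b m)$ is attainable exactly when $b>2$.

The condition is not peculiar to algorithm (2). Theorem 3.6 shows that it governs every fixed update rule that is computed from fresh measurements of gradients and constraint values and whose mean must vanish exactly at $\theta^*$. Theorem 3.2 treats an arbitrary continuous function of a scalar mean. It expresses the best tail, down to geometric, in terms of polynomial approximation.

Several of our tools are classical. The necessity proof follows the idea of Beurling's quasi-analyticity theorem [12]. The penalty is built by Ingham's method [13], and its estimator uses the Poisson estimator of an exponential (see [14]). Estimating a functional through approximating polynomials is due to [15] and related work, and random selection of a term in a telescoping series is the device of [6].

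## 2 Unbiased Penalty SPSA Algorithms

### 2.1 *Penalty Functions and Measurement Budgets*

An *exterior penalty* is a convex function $p:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. For $P=\sum_jp(q_j)$ we have $\nabla P=\sum_jp'(q_j)\nabla q_j$. The two factors can be estimated from independent measurements, so the difficulty is to estimate $p'(x)$ from measurements with mean $x$.

This difficulty cannot be bypassed by measuring at other points. For $d=s=1$ and $q(\theta)=\theta+x$, we have $\nabla P(0)=p'(x)$, and a measurement anywhere equals $x$ plus a known constant plus noise.

A *rule* observes i.i.d. measurements $X_1,X_2,\ldots\in\mathbb R^\ell$, stops at a stopping time $N$, and returns a value $T$. It may randomize. A *budget* is a sequence $1=t_0\ge t_1\ge\cdots$ with $t_m\to0$. A rule is *within the budget* if $\Pr(N>m)\le t_m$ for all $m$, under every measurement law considered. We use two notions of estimator for a function $f$.

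- A *Gaussian estimator* is only required to work for measurements $N(x,\sigma^2I)$, with $\sigma>0$ fixed and known. It satisfies $E_xT=f(x)$, and $E_x|T|^2$ is locally bounded in $x$.
- A *universal estimator* satisfies $ET=f(EX)$ under every law with finite variance. For each $M$, $E|T|^2$ is bounded over the laws with $E|X|^2\le M$.

Put $h(m)=\log(1/t_m)\in[0,\infty]$. For $u>0$ and integers $j\ge0$, define

$$m(u)=\min\{m:h(m)\ge u\},\quad m_j=m(2^j),\quad \delta_j=\sqrt{2^j/m_j},\quad k_j=\sqrt{2^jm_j}.$$

We have $\sum_{j:2^j\le h}2^{j/2}\asymp\sqrt h$ for $h\ge1$, and $\sum_{m\ge m_j}m^{-3/2}\asymp m_j^{-1/2}$. Exchanging the order of summation gives

$$S(t)<\infty\iff\sum_j\delta_j<\infty.\tag{4}$$

Since $h$ is nondecreasing, $S(t)<\infty$ also implies $h(m)=o(m)$. Throughout, $C$ and $c$ are positive constants that may change from line to line.

### 2.2 *An Estimator and an Algorithm*

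Assume $S(t)<\infty$, and choose positive integers $w_j\to\infty$ with $\sum_jw_j\delta_j<\infty$. Fix $\varepsilon>0$.

Let $U_j$ be a sum of $w_j2^j$ independent uniform variables on $[0,2e/k_j]$. Its range is $[0,2ew_j\delta_j]$. Its characteristic function has modulus at most $\exp(-w_j2^j)$ for $|\xi|\ge k_j$.

Choose $j_0$ so that $\varepsilon'=\varepsilon-2e\sum_{j\ge j_0}w_j\delta_j>0$. Let $U$ have a $C^\infty$ density that is positive exactly on $(0,\varepsilon')$. With all terms independent, let $\beta$ be the density of $U+\sum_{j\ge j_0}U_j$. Then $\beta$ is $C^\infty$ and positive exactly on $(0,\varepsilon)$. The characteristic function of $U$ is integrable, so $\beta(x)=\int e^{\mathrm i\xi x}\nu(d\xi)$ for a finite complex measure satisfying

$$|\nu|\{\|\xi\|_\infty>k_j\}=O\big(\exp(-w_j2^j)\big).\tag{5}$$

Tensor products of translates of $\beta$ have representations on $\mathbb R^\ell$ that also satisfy (5).

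Define the penalty by $p(0)=0$ and

$$p'(x)=\int\max\{0,x-y\}\,\beta(y)\,dy=x^2\int_0^1(1-u)\beta(ux)\,du.\tag{6}$$

This is a $C^\infty$ exterior penalty, and $p'$ is within $\varepsilon$ of the derivative $\max\{0,x\}$ of the quadratic penalty. The last integral in (6) has a representation satisfying (5), because $\xi\mapsto u\xi$ does not increase frequencies.

It therefore suffices to estimate real functions of the form

$$f(x)=Q(x)\int e^{\mathrm i\xi\cdot x}\,\nu(d\xi),\qquad x\in\mathbb R^\ell,\tag{7}$$

where $\nu$ satisfies (5) and $Q$ is a real, possibly vector-valued, polynomial of degree at most $D$, with $D\ge1$. The rule is as follows.

1. Draw $\xi$ from $|\nu|/\|\nu\|$. Let $j$ be the least index with $\|\xi\|_\infty\le k_j$. Draw a Poisson variable $K$ with mean $m_j/8$.
2. With probability $1-t_{K+D-1}$, take no measurement and return $0$.
3. Otherwise take $K+D$ measurements and return

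$$T=\frac{\|\nu\|\,\hat Q}{t_{K+D-1}}\ \mathrm{Re}\left[\frac{d\nu}{d|\nu|}(\xi)\prod_{l=1}^K\Big(1+\frac{8\,\mathrm i\,\xi\cdot X_l}{m_j}\Big)\right].\tag{8}$$

Here $\hat Q$ evaluates the factors of each monomial of $Q$ at distinct members of the last $D$ measurements.

**LEMMA 2.1** *If $S(t)<\infty$, the rule (8) is a universal estimator of (7) within the budget $t$.*

*Proof* We have $\Pr(N>m)=E[t_{K+D-1};\,K+D>m]\le t_m$.

Suppose that $E|X|^2\le M$. Given $\xi$ and $K$, the second moment of $T$ is at most $Cz^K/t_{K+D-1}$, where $z=1+64\ell M\delta_j^2$. We average over $K$ in two parts.

- If $K+D\le m_j$, then $t_{K+D-1}>\exp(-2^j)$ and $z^K\le\exp(64\ell M2^j)$.
- For the other values of $K$, use $h(m)=o(m)$ to get $1/t_{K+D-1}\le C(3/2)^K$. For large $j$ we have $z\le4/3$, so this part contributes at most
$$C\,E[2^K;\,K>m_j-D]\le C\,2^{D-m_j}E4^K=C\,2^{D-m_j}e^{3m_j/8}\le C.$$

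For the finitely many remaining $j$, the average is finite because $K$ has all exponential moments. By (5),

$$E|T|^2\le C+C\sum_{j\ge1}\exp\big(-w_{j-1}2^{j-1}+(1+64\ell M)2^j\big)<\infty.$$

Given $\xi$, the product in (8) has mean $E(1+8\mathrm i\,\xi\cdot x/m_j)^K=e^{\mathrm i\xi\cdot x}$. The weight $1/t_{K+D-1}$ compensates for step 2, and $E\hat Q=Q(x)$. Hence $ET=f(x)$. $\square$

The resulting algorithm stores no multipliers, so we can allow infinitely many constraints. Let $\Theta$ be a compact box and $\mu$ a probability law on constraint indices. Put

$$G=\{\theta\in\Theta:\ q(\theta,y)\le0\text{ for }\mu\text{-almost all }y\},\qquad P(\theta)=\int p(q(\theta,y))\,\mu(dy).$$

For finitely many constraints, take $\mu$ uniform.

At iteration $n$, draw $y_n$ from $\mu$ and $\Delta_n$ uniformly from $\{-1,1\}^d$, independently. Measure $L$ and $q(\cdot,y_n)$ at $\theta_n\pm c_n\Delta_n$. Multiply the two measured differences by $\Delta_n/(2c_n)$ to obtain SP estimates $\hat g_n$ and $\hat\nabla q_n$. Let $T_n$ be the estimate (8) of $p'(q(\theta_n,y_n))$, from further measurements at $\theta_n$. The update is

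$$\theta_{n+1}=\pi_\Theta\big[\theta_n-a_n\hat g_n-a_nr_nT_n\hat\nabla q_n\big],\tag{9}$$

where $\pi_\Theta$ is the projection onto the box. An iteration uses $N+4$ measurements.

## 3 Optimal Budgets, Convergence and Asymptotic Normality

### 3.1 *The Budget Needed by a Given Function*

All our lower bounds start from the following observation.

**LEMMA 3.1** *Let $(N,T)$ be a Gaussian estimator of $f$ within the budget $t$, and put $F_m(x)=E_x[T;\,N\le m]$. Then $F_m$ is entire. At every real $x$ with $E_x|T|^2\le B^2$,*

$$|f(x)-F_m(x)|\le B\sqrt{t_m},\qquad|F_m(x+\mathrm iy)|\le Be^{m|y|^2/2\sigma^2},\qquad\|\nabla F_m(x)\|\le B\sqrt m/\sigma.$$

*In particular, $f$ is continuous.*

*Proof* The first bound is the Cauchy–Schwarz inequality. The variable $T1\{N\le m\}$ depends only on the first $m$ measurements and the randomization. Hence

$$F_m(x+z)=E_x\Big[T1\{N\le m\}\exp\Big(\sigma^{-2}z\cdot\sum_{l\le m}(X_l-x)-\frac{m\,z\cdot z}{2\sigma^2}\Big)\Big],$$

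which is entire in $z$. Setting $z=\mathrm iy$ gives the second bound. Differentiating at $z=0$ gives the third. Finally, $F_m\to f$ locally uniformly. $\square$

For $f$ continuous on a compact interval $I$, let $D_f(u;I)$ be the least degree of a polynomial that approximates $f$ within $e^{-u}$ on $I$. Define

$$\Phi_f(u;I)=\max\Big\{u,\ \sup_{1\le v\le u}\frac{D_f(v;I)^2}{v}\Big\},\qquad u\ge1.$$

The next theorem identifies $\Phi_f(u)$ as the sample size that must be exceeded with probability about $e^{-u}$.

**THEOREM 3.2** *Let $f$ be continuous on a compact interval $I$, and let $I'$ be a compact interval in the interior of $I$. The constants below do not depend on $u\ge1$.*

(a) *If $f$ has a Gaussian estimator on $I$ within the budget $t$, then $\Phi_f(u;I')\le C\,(u+m(Cu))$.*

(b) *For each $M$, there is a rule within a budget satisfying $m(u)\le C\,\Phi_f(Cu;I)$ that is unbiased for $f$, with bounded second moment, under all laws with $EX\in I'$ and $EX^2\le M$.*

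Part (b) rests on an estimator for polynomials.

**LEMMA 3.3** *Let $Q$ have degree at most $k$, where $1\le k\le m$, and suppose $|Q|\le1$ on $I$. Under the laws in Theorem 3.2(b), $Q(EX)$ has an unbiased estimator from $2m$ measurements with $L^2$ norm at most $C\exp(Ck^2/m)$. The constant depends only on $I$, $I'$ and $M$.*

*Proof* The Bernstein–Walsh inequality [17] bounds $\log|Q|$ by $k$ times the Green function of the complement of $I$. This function is at most $C\,\mathrm{dist}(z,I')$. Cauchy's estimate on circles of radius $l/k$ therefore gives a constant $A$ with

$$|Q^{(l)}|\le(Ak)^l\quad\text{on }I',\qquad l\ge0.\tag{10}$$

Write $x=EX$ and $\lambda=4Ak$, and let $X'=X1\{|X|\le m/\lambda\}$. Then $|EX'-x|\le\lambda M/m$. Let $Z$ be the average of $X'$ over the first $m$ measurements, projected onto $I'$. The inequality $e^v\le1+v+v^2$ for $|v|\le1$ yields

$$Ee^{\lambda|Z-x|}\le2\exp(2\lambda^2M/m).\tag{11}$$

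Let $W_l$ be the average of $\prod(X_i-Z)$ over all $l$-element subsets of the other $m$ measurements. Then $E[W_l\mid Z]=(x-Z)^l$, so

$$T=\sum_{l\le k}Q^{(l)}(Z)\,W_l/l!$$

is unbiased for $Q(x)$.

A fixed set of $i$ indices lies in a random $l$-element subset with probability at most $(l/m)^i$. Expanding the square, with $v=|x-Z|$, gives

$$E[W_l^2\mid Z]\le\sum_i\binom li\Big(\frac{Ml}m\Big)^iv^{2(l-i)}=\Big(v^2+\frac{Ml}m\Big)^l.$$

By (10), the conditional $L^2$ norm of $T$ is at most

$$\sum_l\frac{(2Ak)^l}{l!}\Big[v^l+\Big(\frac{Ml}m\Big)^{l/2}\Big]\le e^{2Akv}+C\exp(Ck^2/m).$$

Here we used $l^l\le e^ll!$ and $\sum_lb^l/\sqrt{l!}\le\sqrt2\,e^{b^2}$. Now square and apply (11). $\square$

*Proof of Theorem 3.2* (a) Choose $B\ge1$ with $E_xT^2\le B^2$ on $I$. For $v\ge1$, put $w=\lceil v+\log2B\rceil$ and $m=\max\{w,m(2w)\}$. Lemma 3.1 gives $|f-F_m|\le Be^{-w}$ on $I$. Cauchy's estimate on circles of radius $\mathrm{dist}(I',\partial I)\sqrt{w/m}$ gives

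$$|F_m^{(w)}|\le B(C\sqrt{mw})^w\quad\text{on }I'.$$

Jackson's theorem [16] states that, for $k\ge w$, some polynomial of degree $k$ approximates a function $F$ on $I'$ within $(C/k)^w\sup_{I'}|F^{(w)}|$, with $C$ depending only on $I'$. A degree of order $\sqrt{mw}$ therefore approximates $F_m$ within $Be^{-w}$, and hence $f$ within $e^{-v}$. Since $w\le Cv$,

$$D_f(v;I')^2/v\le Cm\le C(v+m(Cv)).$$

Take the supremum over $v\le u$.

(b) Let $Q_j$ have degree $D_f(2^j;I)$ and approximate $f$ within $\exp(-2^j)$. Put $Q_{-1}=0$ and $\Phi_j=\Phi_f(2^j;I)$. The difference $Q_j-Q_{j-1}$ is at most $C\exp(-2^{j-1})$ in absolute value on $I$. Its degree is at most $\sqrt{2^j\Phi_j}\le\Phi_j$.

Apply Lemma 3.3 with $m=\lceil A'\Phi_j\rceil$, where $A'$ is a large constant. This gives an unbiased estimator $T_j$ of the difference with $\|T_j\|_2\le C\exp(-2^{j-2})$.

Choose an index $j$ with probability $\pi_j$ proportional to $\exp(-2^{j-2})$, and return $T_j/\pi_j$. The second moment $\sum_j\|T_j\|_2^2/\pi_j$ is bounded, and the mean is $f(EX)$. The sample size exceeds $2\lceil A'\Phi_j\rceil$ with probability at most $C\exp(-2^{j-1})$. This proves the bound on $m(u)$. $\square$

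### 3.2 *The Exact Condition for Exterior Penalties*

When the penalty may be chosen freely, the answer involves no unspecified constants.

**THEOREM 3.4** *For every budget $t$, the following are equivalent.*

(i) *$S(t)<\infty$.*

(ii) *There is a $C^\infty$ exterior penalty whose derivative has a universal estimator within $t$.*

(iii) *Some function on an open interval, which vanishes on a subinterval but not identically, has a Gaussian estimator within $t$.*

*Proof* Section 2.2 proves that (i) implies (ii), and (ii) clearly implies (iii).

Let $f$ be as in (iii), with $f=0$ on $[x_0-\rho_0,x_0]$. Take compact intervals $I'\subset\operatorname{int}I$ in the domain, with $[x_0-\rho_0,x_0]\subset I'$. Let $E_xT^2\le B^2$ on $I$. Decrease $\rho_0$ so that $\rho_0\le\min\{\sigma,\mathrm{dist}(I',\partial I)\}$, and put $\rho_j=\rho_0\min\{\delta_j,1\}$.

We use the two-constants theorem [17]. If $F$ is analytic on a disc, then at each point off a given radius, $\log|F|$ is at most the weighted average of its upper bounds on that radius and on the disc. The weight of the radius is its harmonic measure in the slit disc. This measure tends to $1$ at the center. Hence there is an absolute $\kappa>0$ such that it is at least $7/8$ within $\kappa$ times the radius from the center.

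Let $j\ge4$ and $y\in I'$ with $y\ge x_0$, and suppose that

$$|f|\le B\exp(-2^{j-1})\quad\text{on }[x_0-\rho_0,y].\tag{12}$$

By Lemma 3.1, $|F_{m_j}|\le2B\exp(-2^{j-1})$ on $[y-\rho_j,y]$. Also $|F_{m_j}|\le B\exp(2^j)$ on the disc with center $y$ and radius $\rho_j$. On $[y,y+\kappa\rho_j]$ we therefore have

$$|f|\le2B\exp\big(-\tfrac5{16}2^j\big)+B\exp(-2^{j-1})\le B\exp(-2^{j-2}).$$

Thus (12) holds with $j-1$ in place of $j$ and $y+\kappa\rho_j$ in place of $y$.

At $y=x_0$, (12) holds for every $j$. Start from an arbitrarily large index and descend to any $i\ge4$. This gives

$$|f(x)|\le B\exp(-2^{i-2})\quad\text{for }x\in I',\ \ x_0\le x<x_0+\kappa\sum_{j\ge i}\rho_j.\tag{13}$$

If $S(t)=\infty$, then $\sum_j\rho_j=\infty$ by (4). Letting $i\to\infty$ shows that $f=0$ on $I'$ to the right of $x_0$. The same argument applies to the left. Since $I'$ is arbitrary, $f\equiv0$, contrary to (iii). $\square$

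### 3.3 *Convergence Theorem*

For algorithm (9) we assume the following.

(C.1) $L$ and the $q(\cdot,y)$ are convex near $\Theta$. Their derivatives of orders zero to three are bounded there, uniformly in $y$. The cost has a unique minimizer $\theta^*$ on $G$.

(C.2) Given the past, $y_n$ and $\Delta_n$, the measurement errors are independent, with mean zero and uniformly bounded variance. Those at $\theta_n$ are identically distributed.

(C.3) The gains are positive, $\sum a_n=\infty$, $r_n\to\infty$, $r_nc_n^2\to0$ and $\sum(a_nr_n/c_n)^2<\infty$.

For example, $a_n=1/n$, $c_n=n^{-1/6}$ and $r_n=n^{1/4}$ satisfy (C.3). The last condition in (C.3) was anticipated in [1].

**THEOREM 3.5** *Suppose that $S(t)<\infty$ and (C.1)–(C.3) hold. Then algorithm (9), with the penalty (6), converges to $\theta^*$ almost surely.*

*Proof* Let $Y_n=\hat g_n+r_nT_n\hat\nabla q_n$. By Lemma 2.1 and Taylor's formula, its conditional mean given the past is $\nabla(L+r_nP)(\theta_n)+O(r_nc_n^2)$. Its second moment is $O(r_n^2/c_n^2)$.

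Put $e_n=|\theta_n-\theta^*|^2$. The projection is nonexpansive, $L+r_nP$ is convex, and $P(\theta^*)=0$. Hence

$$e_{n+1}\le e_n-2a_n\big[L(\theta_n)-L(\theta^*)+r_nP(\theta_n)-Cr_nc_n^2\big]+\zeta_n,$$

where $\zeta_n$ is $a_n^2|Y_n|^2$ plus a martingale difference of variance $O(a_n^2r_n^2/c_n^2)$. By (C.3), almost surely $\sum\zeta_n$ converges and $\theta_{n+1}-\theta_n\to0$.

Fix $\rho>0$. The continuous function $P$ vanishes exactly on $G$. By compactness and the uniqueness of $\theta^*$, the bracket exceeds a positive constant whenever $e_n\ge\rho$ and $n$ is large. Since $\sum a_n=\infty$, we have $e_n<\rho$ infinitely often. The excess over $\rho$ between two such times tends to zero, because the steps and the tails of $\sum\zeta_n$ do. Thus $\limsup e_n\le\rho$ for every $\rho>0$. $\square$

Light tails do limit the accuracy of algorithms of the form (2). Consider minimizing $-\theta$ subject to $\theta\le0$, with any exterior penalty whose derivative has a Gaussian estimator within $t$. A stationary point of the penalized cost has $p'(\theta)=1/r$. For large $r$, (13) shows that it violates the constraint by at least

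$$c\sum_{j:\,2^j\ge5\log r}\delta_j.\tag{14}$$

We next consider more general updates, which need no penalty parameter.

### 3.4 *General Update Rules and Asymptotic Normality*

We return to problem (1), and suppose that gradients can be measured too. Let $q=(q_1,\dots,q_s)$, and let $J$ be its Jacobian, with rows $J_j$.

(C.4) $L$ and the $q_j$ are convex and $C^3$ on $\mathbb R^d$. The set $G$ is bounded and contains a point where all $q_j<0$. The solution $\theta^*$ is unique.

(C.5) Given the past, measurements at $\theta$ are i.i.d. with mean $x(\theta)=(g(\theta),q(\theta),J(\theta))$. Their second moment is locally bounded in $\theta$.

Consider the Robbins–Monro recursion

$$\theta_{n+1}=\theta_n+a_nT_n,\qquad a_n>0,\quad\sum a_n=\infty,\tag{15}$$

where $T_n$ is the output of one fixed rule that sees only fresh measurements at $\theta_n$. If the rule estimates $V:\mathbb R^{d+s+sd}\to\mathbb R^d$, the mean update is $v(\theta)=V(x(\theta))$. We call $V$ *exact* if, for every problem satisfying (C.4), $v$ vanishes at $\theta^*$ and nowhere else. Let $\mathcal E_R$ be the event that $\sup_n|\theta_n|\le R$ and $\theta_n\to\theta^*$.

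**THEOREM 3.6** *Fix $d,s\ge1$ and a budget $t$.*

(a) *If $S(t)<\infty$, some exact $V$ has a universal estimator within $t$. With this rule, for every problem satisfying (C.4)–(C.5) and every $\theta_1$, there are $R$ and $C$ such that $\Pr(\mathcal E_R)\ge1-C\sum a_n^2$ for all gains in (15).*

(b) *If $S(t)=\infty$, no exact $V$ has a Gaussian estimator within $t$.*

(c) *If $S(t)=\infty$ and $d=s=1$, every Gaussian estimator within $t$ fails on some problem satisfying (C.4), from some $\theta_1$, in the following sense. For every $R$, there are gains with $\sum a_n^2$ arbitrarily small and $\Pr(\mathcal E_R)\le1/2$.*

*Proof of (a)* We combine feasible directions with the projection field of Tanabe [18]. For $z\in\mathbb Q^d$, let $\mathcal O_z$ be the open set of data $(g,q,J)$ such that

- $J_jz<0$ for every $j$ with $q_j\ge0$, and
- $g\cdot z<0$ if all $q_j\le0$.

For $A\subset\{1,\dots,s\}$, let $\mathcal N_A$ be the open set on which $J_A$ has full row rank, $\lambda=-(J_AJ_A^T)^{-1}J_Ag$ has positive entries, and $q_j<0$ for $j\notin A$. Define the polynomial map

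$$V_A=-\det(J_AJ_A^T)\big[g+J_A^T\lambda+J_A^T(J_AJ_A^T)^{-1}q_A\big],$$

with $V_\emptyset=-g$. It satisfies

$$J_AV_A=-\det(J_AJ_A^T)\,q_A,\qquad g\cdot V_A=-\det(J_AJ_A^T)\big[|g+J_A^T\lambda|^2-\lambda\cdot q_A\big].$$

So on $\mathcal N_A$, the direction $V_A$ obeys both conditions above with weak inequalities.

Cover each $\mathcal O_z$ and each $\mathcal N_A$ by countably many open cubes whose closures lie in that set. For each cube, take a tensor product from Section 2.2 that is positive exactly on the cube. Multiply it by $z$ or by $V_A$, respectively. This gives functions $f_1,f_2,\ldots$ of the form (7).

Let $B_i(M)$ be the second-moment bound of Lemma 2.1 for $f_i$. Choose $b_i>0$ with $b_i^2B_i(i)\le4^{-i}$ and $b_i\|f_i\|_{C^i}\le2^{-i}$. Then $V=\sum_ib_if_i$ is $C^\infty$. To estimate it, select $i$ with probability $2^{-i}$ and multiply the estimate of $f_i$ by $2^ib_i$. This rule is within $t$. It is universal because $\sum_i2^ib_i^2B_i(M)<\infty$ for every $M$.

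For $\theta\ne\theta^*$, the data $x(\theta)$ lie in some $\mathcal O_z$. Indeed, take a direction toward a strictly feasible point, chosen with lower cost if $\theta\in G$. By convexity it satisfies both strict conditions, and so does a nearby rational direction. Along the flow $\dot\theta=v(\theta)$, it follows that $\max_jq_j$ strictly decreases outside $G$, and that $L$ has negative derivative on $G\setminus\{\theta^*\}$.

For $b>0$, the set $\{\max_jq_j\le b\}$ is compact and forward invariant. Let $\mathcal A$ be the intersection of its forward images. This set is nonempty and compact, and each of its points has a backward orbit in it. Following that orbit from a maximizer of $\max_jq_j$ on $\mathcal A$ shows that $\mathcal A\subset G$. Doing the same for $L$ shows that $\mathcal A=\{\theta^*\}$. Thus $V$ is exact, and $\theta^*$ attracts compact sets uniformly, so it is globally asymptotically stable.

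By the converse Lyapunov theorem [19], there is a smooth proper function $\Lambda\ge0$, vanishing only at $\theta^*$, with $\nabla\Lambda\cdot v<0$ elsewhere. Stop (15) when it leaves $\mathcal K=\{\Lambda\le\Lambda(\theta_1)+1\}$. Modify $\Lambda$ outside $\mathcal K$ so that it stays above this level and has a bounded Hessian. Before stopping,

$$\Lambda(\theta_{n+1})\le\Lambda(\theta_n)+a_n\nabla\Lambda(\theta_n)\cdot T_n+Ca_n^2|T_n|^2.$$

Doob's and Markov's inequalities bound the probability of stopping by $C\sum a_n^2$. If this sum is finite, the almost-supermartingale theorem [20] shows that, on the event of no stopping, $\Lambda(\theta_n)$ converges and $\sum a_n|\nabla\Lambda\cdot v|(\theta_n)<\infty$. Hence $\theta_n\to\theta^*$. Take a ball of radius $R$ containing $\mathcal K$.

*Proof of (b)* Let $e_1$ be the first coordinate vector. For $b<4$, consider

$$L(\theta)=\tfrac12|\theta|^2,\qquad q_1(\theta)=|\theta+2e_1|^2-4+b,\qquad q_j\equiv-1\quad(j>1).\tag{16}$$

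These problems satisfy (C.4). At $\theta=0$, only the coordinate $q_1=b$ of the data depends on $b$. Measurements of the other coordinates can be treated as randomization. Each component of $v(0)$, as a function of $b$, therefore has a Gaussian estimator within $t$.

For $b<0$ the solution is $0$, so exactness gives $v(0)=0$. By Theorem 3.4, $v(0)=0$ for all $b<4$. But $0$ is infeasible when $b>0$.

*Proof of (c)* Suppose that the rule fails on none of the problems (16). For $b<0$, the iterates then converge to $0$ with positive probability, for some square-summable gains. On this event $\sum a_nv(\theta_n)$ converges. Since $v$ is continuous, $v(0)=0$. As in (b), $v(0)=0$ also for $b=3$, where $\theta^*=-1$. Start this problem at $\theta_1=1$, and fix $R\ge1$.

Put $\omega(y)=y+\max_{[0,y]}|v|$. Lemma 3.1 gives

$$\omega(y)\le C(\sqrt m\,y+\sqrt{t_m})\qquad(0<y\le1,\ m\ge1).$$

Let $y_i=2^{-i}$ and $\tau_i=y_i/(8\omega(y_i))$ for $i\ge0$. Every $i$ with $y_i\ge\sqrt{t_m}$ has $\tau_i\ge c/\sqrt m$. Hence $\sum_i\tau_i\ge c\,h(m)/\sqrt m$ for every $m$. The right side is unbounded when $S(t)=\infty$, so $\sum_i\tau_i=\infty$.

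Choose the gains in stages, those of stage $i$ being equal and summing to $\tau_i$. Make them so small that $\sum a_n^2$ is as small as desired and, until the iterates leave $[-R,R]$,

- the drift of one step in stage $i$ is at most $y_i/8$;
- the accumulated noise oscillates by at most $y_i/8$ during stage $i$, except with probability $2^{-i-2}$.

The total drift during stage $i$ from points of $[0,y_i]$ is at most $y_i/8$. Outside the exceptional event, a path that starts the stage at or above $y_i$ therefore cannot fall below $y_i/2$ during it. With probability at least $1/2$, the iterates stay positive until they leave $[-R,R]$. Thus $\Pr(\mathcal E_R)\le1/2$, a contradiction. $\square$

At a nondegenerate solution, the rule in (a) attains the usual rate of SA with measured gradients.

**PROPOSITION 3.7** *In Theorem 3.6(a), suppose that the noise is additive with a fixed law of finite variance. Suppose that at $\theta^*$ the active gradients are linearly independent, their multipliers are positive, and the Hessian $H$ of the Lagrangian is positive definite on the tangent space. Let $a_n=an^{-\alpha}$ with $1/2<\alpha<1$, and let $\bar\theta_n=n^{-1}\sum_{i\le n}\theta_i$. For small $a$, the event $\{\theta_n\to\theta^*\}$ has positive probability, and conditionally on it*

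$$\sqrt n\,(\bar\theta_n-\theta^*)\xrightarrow{\ dist\ }N(0,\Gamma^{-1}\Sigma\Gamma^{-T}).$$

*Here $\Gamma=-\nabla v(\theta^*)$, and $\Sigma$ is the covariance of $T$ at $\theta^*$.*

*Proof* By the Karush–Kuhn–Tucker conditions, $x(\theta^*)$ lies in no $\mathcal O_z$. It lies in $\mathcal N_A$ exactly when $A$ is the active set, and then $V_A(x(\theta^*))=0$. Let $\Pi$ be the orthogonal projection onto the tangent space. Differentiating the series for $V$ gives

$$\Gamma=c\,(\Pi H+I-\Pi)$$

for some $c>0$. In tangent and normal coordinates this matrix is block triangular, with positive definite diagonal blocks. Its eigenvalues are therefore positive.

Given the randomization, $T$ is affine in each measurement. With the noise held fixed, the bounds in Lemma 2.1 and dominated convergence make $T$ continuous in $\theta$ as an element of $L^2$. Near $\theta^*$, the noise in (15) is thus an i.i.d. sequence of covariance $\Sigma$, plus a martingale difference whose conditional variance is bounded and tends to zero as $\theta_n\to\theta^*$.

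For such noise, Theorem 2 of Polyak and Juditsky [21] gives the stated limit provided that $v(\theta)=-\Gamma(\theta-\theta^*)+O(|\theta-\theta^*|^2)$, that $v$ grows at most linearly, and that a positive definite quadratic form decays exponentially along its flow. These conditions hold if, outside a small ball around $\theta^*$, we blend $v$ into its linearization and use the noise at $\theta^*$.

Start this modified recursion from $\theta_{n_0}$, and apply the theorem conditionally on the history up to $n_0$. Up to events whose probability tends to zero as $n_0\to\infty$, the event $\{\theta_n\to\theta^*\}$ is determined by that history, and on it the two recursions agree. This proves the conditional limit. $\square$

## 4 Examples

We apply the results to several budgets and penalties.

- **Bounded, Poisson or geometric sample sizes.** Here $S(t)=\infty$. No exterior penalty has an unbiased derivative estimate with locally bounded variance.

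- **Nearly geometric tails.** If $t_m=\exp(-m/\log^bm)$ for large $m$, then (3) holds exactly when $b>2$. By the Borel–Cantelli lemma, the largest batch in the first $n$ iterations of (9) or (15) is then $O(\log n\,(\log\log n)^b)$ almost surely.

- **Stretched exponential tails.** Let $0<b\le1$. By Theorem 3.2, tails $C\exp(-cm^b)$ are attainable on every compact subinterval exactly when $D_f(u)=O(u^\gamma)$ on every compact subinterval, where $\gamma=(1+b)/(2b)$. By Jackson's theorem and (10), this means that $|f^{(l)}|\le C^{l+1}(l!)^\gamma$ locally, which is the Gevrey class of order $\gamma$. The case $b=1$ is the analogue of the theorem of [10]. For $b<1$, the bound (14) has order $(\log r)^{-(1-b)/(2b)}$.

- **The penalties of [1].** The derivatives of the quadratic penalty and of the augmented Lagrangian have a corner. Near it, Bernstein's lower bound for approximating $|x|$ gives $D_f(u)\ge ce^u$ for large $u$. Theorem 3.2 then forces $t_m\ge m^{-C}$ for large $m$. The derivative of the absolute value penalty is discontinuous, so by Lemma 3.1 it has no Gaussian estimator near zero within any budget.

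## 5 Conclusions and Remarks

The unbiased penalty estimate sought in [1] exists, with locally bounded variance, exactly when the measurement budget satisfies (3). The same series decides whether the convex programs in (C.4) can be written as stochastic root finding in $\theta$ alone. In both cases the obstruction is the same. When the series diverges, a mean update that ignores a constraint while it is slack must also ignore it when it is violated.

The lower bounds of Theorem 3.6 concern fixed rules that use fresh measurements. They do not apply to algorithms that store multipliers or change their rule over time. In (9), the SP differences retain their usual $O(c_n^2)$ bias, and what has been removed is the bias caused by the nonlinearity of the penalty. The constants in our constructions have not been optimized, and we do not claim that the covariance in Proposition 3.7 is minimal. Finding the smallest covariance attainable within a given budget remains open.
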